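\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Prob}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}

\title[Convergence of random horizon SARSA]{Convergence of random horizon SARSA: A short proof by comparison of trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Palmborg proved that SARSA with linear function approximation, updated once per trajectory, converges with probability one in a random horizon Markov decision problem, provided that the behaviour policy is $\varepsilon$-soft and has a small Lipschitz constant as a function of the weight vector. We give a short, elementary proof. It rests on two facts about a single trajectory: its probabilities under two policies can be compared factor by factor, and the quadratic form associated with its update telescopes to a sum of squares. No transition matrices, projections or stochastic approximation theorems are needed, and one of the original assumptions is removed.
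\end{abstract}

\maketitle

\section{Introduction}
The reinforcement learning algorithm SARSA estimates action-values from experience, while using its current estimates to decide how to act. With linear function approximation, the estimates are encoded in a weight vector. A change in the weight vector changes the behaviour policy, and with it the distribution of future observations. A convergence proof has to control this feedback.

For discounted Markov decision problems (MDPs) with an infinite horizon, de Farias \& Van Roy \cite{deFarias} established that an equilibrium exists when the behaviour policy is of softmax type. Perkins \& Precup \cite{Perkins} then treated an algorithm that evaluates each policy fully before changing it. They found that evaluation followed by improvement is a contraction when the policies are $\varepsilon$-soft and the improvement step has a small Lipschitz constant. Under a condition of the same kind, Melo et al.\ \cite{Melo} proved convergence of the online algorithm by the ODE method; a revised proof appeared in 2026. Rates for a projected algorithm are due to Zou et al.\ \cite{Zou} and, for convergence to a region, to Zhang et al.\ \cite{Zhang}. All of these works assume ergodicity.

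When the horizon is random, the Markov chains involved are absorbing. In this setting Gordon \cite{Gordon} showed that the weights approach a bounded region, and Palmborg \cite[Thm~4.1]{Palmborg} obtained convergence to a point. The proof in \cite{Palmborg}, which is the only one we know of, expresses the mean update through transition matrices and expected numbers of visits. Ten lemmas then supply an equilibrium (by way of projected Bellman operators and Brouwer's theorem), negative definiteness and perturbation bounds. The variance formula for absorption times and a theorem of Benveniste et al.\ \cite{Benveniste} complete the argument.

We prove Palmborg's theorem without ever computing the mean update. We leave it as a sum over trajectories, and use that if $\pi\geq c\pi'$ entrywise, then a trajectory of length $T$ is at least $c^T$ times as likely under $\pi$ as under $\pi'$. Together with a telescoping identity, this observation gives all three estimates that the proof needs, uniformly over the $\varepsilon$-soft policies.

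Several ingredients come from earlier work. The cancellation of transition probabilities when two policies are compared is the basis of importance sampling in reinforcement learning, see e.g.\ \cite{Precup}. Definiteness of the mean update for a fixed absorbing chain goes back to Sutton \cite{Sutton}, see also \cite[Lemma~6.10]{Bertsekas}. Our telescoping identity is a single-trajectory version of the Dirichlet form identity used by Ollivier \cite{Ollivier} and Liu \& Olshevsky \cite{Liu}, and temporal difference methods have been analysed along individual trajectories in \cite{Schapire,Lazaric}. The contraction that produces the limit is the idea of \cite{Perkins}, the drift is split as in \cite{Melo,Palmborg}, and the closing supermartingale argument is that of Robbins \& Siegmund \cite{Robbins}. Our contribution is the reduction of the whole proof to the two facts about trajectories.

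Sections \ref{sec:MDP} and \ref{sec:SARSA} describe the decision problem and the algorithm. Section \ref{sec:Convergence} contains the assumptions, the theorem and its proof. In Section \ref{sec:Discussion} we compare the two proofs and examine which assumptions are needed.

\section{Markov decision problem}\label{sec:MDP}
We largely keep the notation of \cite{Palmborg}. The state set $\mathcal S^+$ and the action set $\mathcal A$ are finite, and $\mathcal S\subset\mathcal S^+$ consists of the non-terminal states. The initial state has distribution $\lambda$ on $\mathcal S$. Action $a$ in state $s$ leads to state $s'$ with probability $p(s'\mid s,a)$, and then earns the reward $r(s,a,s')$. The process stops at the first time $T$ at which the state is terminal. A policy $\pi=(\pi(a\mid s))\in\mathbb R^{|\mathcal S||\mathcal A|}$ lists the action probabilities in each non-terminal state. It is \emph{proper} if $T<\infty$ almost surely from every initial state, and \emph{$\varepsilon$-soft} if all its entries are at least $\varepsilon$. We write $\Delta_\varepsilon$ for the set of $\varepsilon$-soft policies, $\rho$ for the uniform policy, and $\lVert\cdot\rVert$ for the Euclidean norm.

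A \emph{trajectory} is a finite sequence $x=(s_0,a_0,\ldots,s_{T-1},a_{T-1},s_T)$ in which $s_T$ is terminal and no earlier state is. Its length is $T=T(x)$, and its probability under $\pi$ is
\begin{align}\label{eq:law}
p_\pi(x)=\lambda(s_0)\prod_{u=0}^{T-1}\pi(a_u\mid s_u)\,p(s_{u+1}\mid s_u,a_u).
\end{align}
For proper $\pi$ this is a probability distribution on the countable set of trajectories. We denote the random trajectory by $X$, and probability and expectation under $\pi$ by $\Prob_\pi$ and $\E_\pi$.

\section{SARSA with linear function approximation}\label{sec:SARSA}
The value of action $a$ in state $s$ is estimated by $\phi(s,a)^\top\theta$, where $\theta\in\mathbb R^d$ is the weight vector and the feature vectors $\phi(s,a)\in\mathbb R^d$ form the rows of a matrix $\Phi$. Given a trajectory $x$, put $\phi_u=\phi(s_u,a_u)$ and $r_u=r(s_u,a_u,s_{u+1})$ for $u<T$, and $\phi_T=0$. The update produced by $x$, and its mean under a policy $\pi$, are
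\begin{align*}
H(\theta,x)=\sum_{u=0}^{T-1}\phi_u\big(r_u+\phi_{u+1}^\top\theta-\phi_u^\top\theta\big),
\qquad h_\pi(\theta)=\sum_x p_\pi(x)H(\theta,x).
\end{align*}

The algorithm \cite[Algorithm~1]{Palmborg} takes as input a behaviour policy $\theta\mapsto\pi_\theta$, step sizes $\alpha_t\geq0$ and any $\theta_0\in\mathbb R^d$. For $t=0,1,\ldots$, it runs a new trajectory $X_{t+1}$ under $\pi_{\theta_t}$ and sets
\begin{align}\label{eq:update}
\theta_{t+1}=\theta_t+\alpha_{t+1}H(\theta_t,X_{t+1}).
\end{align}
Thus $X_{t+1}$ has conditional distribution $p_{\pi_{\theta_t}}$ given $\mathcal F_t=\sigma(X_1,\ldots,X_t)$.

\section{Convergence of the algorithm}\label{sec:Convergence}

\subsection{Preliminaries}
Each of the following is also assumed in \cite{Palmborg}.

\begin{assumption}\label{A:rewards}
The rewards are bounded in absolute value by $r_{\max}<\infty$.
\end{assumption}
\begin{assumption}\label{A:Phi}
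(i) $\Phi$ has rank $d$, (ii) $\lVert\phi(s,a)\rVert\leq\Phi_{\max}<\infty$ for all $s,a$.
\end{assumption}
\begin{assumption}\label{A:steps}
$\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{assumption}
\begin{assumption}\label{A:states}
Under any policy, each $s\in\mathcal S$ has a positive probability of being visited.
\end{assumption}
\begin{assumption}\label{A:proper}
Every policy is proper.
\end{assumption}
\begin{assumption}\label{A:policy}
For all $\theta,\theta'\in\mathbb R^d$, (i) $\lVert\pi_\theta-\pi_{\theta'}\rVert\leq C\lVert\theta-\theta'\rVert$, (ii) $\pi_\theta\in\Delta_\varepsilon$.
\end{assumption}

\begin{rem}
In \cite{Palmborg} it is further required that every state-action pair can occur at time zero, or else that immediate termination is possible from every pair. We do not need this.
\end{rem}

With $B=\Phi_{\max}(r_{\max}+2\Phi_{\max})$, Assumptions \ref{A:rewards} and \ref{A:Phi}(ii) give
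\begin{align}\label{eq:Hbound}
\lVert H(\theta,x)\rVert\leq B\,T(x)\,(1+\lVert\theta\rVert).
\end{align}

\subsection{Convergence theorem}

\begin{thm}\label{thm:main}
Let Assumptions \ref{A:rewards}--\ref{A:proper} hold and let $\varepsilon>0$. There is a constant $C_0>0$, depending only on $\varepsilon$, $\Phi$ and the MDP, with the following property. If the behaviour policy satisfies Assumption \ref{A:policy} with $C<C_0$, then the equation $h_{\pi_\theta}(\theta)=0$ has exactly one solution $\theta^*$, and the iterates \eqref{eq:update} converge to $\theta^*$ with probability one, for every $\theta_0$.
\end{thm}

\noindent\textbf{Proof overview:}
In Section \ref{sec:lemmas} we compare trajectory probabilities three times. Comparing $\pi$ with the uniform policy bounds $\E_\pi[T^2]$ (Lemma \ref{lem:T}) and shows that $-h_\pi$ is strongly monotone (Lemma \ref{lem:monotone}). Comparing $\pi$ with a nearby policy shows that $h_\pi$ is Lipschitz continuous in $\pi$ (Lemma \ref{lem:Lipschitz}). In Section \ref{sec:proof} these estimates are combined into one inequality, \eqref{eq:key}, which yields both the existence of $\theta^*$ and the drift towards it.

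\subsection{Theorems of Banach and Doob}
We use two textbook results. By Banach's fixed point theorem \cite[Thm~9.23]{Rudin}, a map $\mathbb R^d\to\mathbb R^d$ with Lipschitz constant less than one has exactly one fixed point. By Doob's convergence theorem \cite[Ch.~11]{Williams}, a nonnegative supermartingale converges almost surely to a finite limit.

\subsection{Preliminary results}\label{sec:lemmas}
Fix $\varepsilon>0$. We may assume that $\Delta_\varepsilon$ is nonempty, so that $\varepsilon\leq1$. The policy enters \eqref{eq:law} through exactly $T(x)$ factors. Hence, for $c\geq0$ and any initial distribution,
\begin{align}\label{eq:compare}
\pi\geq c\pi'\text{ entrywise}\quad\Longrightarrow\quad p_\pi(x)\geq c^{T(x)}p_{\pi'}(x)\text{ for all }x.
\end{align}
In particular, this applies with $c=\varepsilon$ and $\pi'=\rho$ to every $\pi\in\Delta_\varepsilon$.

\begin{lem}\label{lem:T}
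There is $\tau<\infty$ such that $\E_\pi[T]\leq\E_\pi[T^2]\leq\tau$ for all $\pi\in\Delta_\varepsilon$.
\end{lem}
\begin{proof}
As $\rho$ is proper and $\mathcal S$ is finite, there is an $n$ such that, from every initial state, $T\leq n$ has probability at least $1/2$ under $\rho$. By \eqref{eq:compare} it has probability at least $\varepsilon^n/2$ under $\pi$. The Markov property gives $\Prob_\pi(T>kn)\leq(1-\varepsilon^n/2)^k$, so we can take
$\tau=n^2\sum_{k\geq0}(k+1)^2(1-\varepsilon^n/2)^k$.
\end{proof}

By \eqref{eq:Hbound} and Lemma \ref{lem:T}, the sum defining $h_\pi$ converges absolutely for $\pi\in\Delta_\varepsilon$, and $h_\pi$ is an affine map from $\mathbb R^d$ to itself.

\begin{lem}\label{lem:monotone}
There is $\mu>0$ such that, for all $\pi\in\Delta_\varepsilon$ and $\theta,\theta'\in\mathbb R^d$,
\begin{align*}
(\theta-\theta')^\top\big(h_\pi(\theta)-h_\pi(\theta')\big)\leq-\mu\lVert\theta-\theta'\rVert^2.
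\end{align*}
\end{lem}
\begin{proof}
Put $v=\theta-\theta'$ and, along a trajectory $x$, put $q_u=\phi_u^\top v$. Sum the identity $2q_u(q_u-q_{u+1})=q_u^2-q_{u+1}^2+(q_u-q_{u+1})^2$ over $u<T$. Since $q_T=0$, we get
\begin{align}\label{eq:telescope}
-v^\top\big(H(\theta,x)-H(\theta',x)\big)=\sum_{u=0}^{T-1}q_u(q_u-q_{u+1})
=\frac12q_0^2+\frac12\sum_{u=0}^{T-1}(q_u-q_{u+1})^2.
\end{align}
Call this quantity $Q(v,x)$. It is nonnegative for every $x$, so \eqref{eq:compare} can be applied term by term:
\begin{align*}
-v^\top\big(h_\pi(\theta)-h_\pi(\theta')\big)=\sum_xp_\pi(x)Q(v,x)\geq\sum_x\varepsilon^{T(x)}p_\rho(x)Q(v,x)=:G(v).
\end{align*}
Here $G$ is a nonnegative quadratic form that does not depend on $\pi$. If $G(v)=0$, then by \eqref{eq:telescope} all the $q_u$ vanish on every trajectory with $p_\rho(x)>0$. Each pair $(s,a)$ occurs on such a trajectory, by Assumptions \ref{A:states} and \ref{A:proper}. Hence $\Phi v=0$, and $v=0$ by Assumption \ref{A:Phi}(i). So $G$ is positive definite, and we let $\mu$ be its smallest eigenvalue.
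\end{proof}

\begin{lem}\label{lem:Lipschitz}
For all $\pi,\pi'\in\Delta_\varepsilon$ and $\theta\in\mathbb R^d$,
\begin{align*}
\lVert h_\pi(\theta)-h_{\pi'}(\theta)\rVert\leq\frac{2B\tau}{\varepsilon}(1+\lVert\theta\rVert)\lVert\pi-\pi'\rVert.
\end{align*}
\end{lem}
\begin{proof}
Let $\delta=\min\{1,\lVert\pi-\pi'\rVert/\varepsilon\}$. Then $\pi\geq(1-\delta)\pi'$: this is trivial if $\delta=1$, and otherwise $\pi'-\pi\leq\delta\varepsilon\leq\delta\pi'$ entrywise. By \eqref{eq:compare} and Bernoulli's inequality, $p_\pi\geq(1-\delta T)p_{\pi'}$. The same holds with $\pi$ and $\pi'$ exchanged, so $|p_\pi-p_{\pi'}|\leq\delta T(p_\pi+p_{\pi'})$. Multiplying by \eqref{eq:Hbound} and summing over $x$,
\begin{align*}
\lVert h_\pi(\theta)-h_{\pi'}(\theta)\rVert\leq\delta B(1+\lVert\theta\rVert)\big(\E_\pi[T^2]+\E_{\pi'}[T^2]\big),
\end{align*}
and the claim follows from Lemma \ref{lem:T}.
\end{proof}

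\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsubsection{Stability inequality}
Let $\pi\in\Delta_\varepsilon$. The affine map $h_\pi$ is injective by Lemma \ref{lem:monotone}, so it has exactly one zero, $\theta_\pi$. The same lemma, applied to $\theta_\pi$ and $0$, gives $\mu\lVert\theta_\pi\rVert^2\leq\theta_\pi^\top h_\pi(0)$. Since $\lVert h_\pi(0)\rVert\leq B\tau$ by \eqref{eq:Hbound} and Lemma \ref{lem:T}, we have $\lVert\theta_\pi\rVert\leq B\tau/\mu$. Set
\begin{align*}
L=\frac{2B\tau}{\varepsilon}\Big(1+\frac{B\tau}{\mu}\Big),\qquad C_0=\frac{\mu}{L}.
\end{align*}
For $\pi,\pi'\in\Delta_\varepsilon$ and $\theta\in\mathbb R^d$, write
\begin{align*}
h_\pi(\theta)=\big(h_\pi(\theta)-h_\pi(\theta_{\pi'})\big)+\big(h_\pi(\theta_{\pi'})-h_{\pi'}(\theta_{\pi'})\big).
\end{align*}
Applying Lemma \ref{lem:monotone} to the first difference and Lemma \ref{lem:Lipschitz} to the second,
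\begin{align}\label{eq:key}
(\theta-\theta_{\pi'})^\top h_\pi(\theta)\leq-\mu\lVert\theta-\theta_{\pi'}\rVert^2+L\lVert\pi-\pi'\rVert\,\lVert\theta-\theta_{\pi'}\rVert.
\end{align}

\subsubsection{The limit point}
Suppose that $C<C_0$. For $\theta=\theta_\pi$ the left side of \eqref{eq:key} vanishes, which shows that $\lVert\theta_\pi-\theta_{\pi'}\rVert\leq\lVert\pi-\pi'\rVert/C_0$. The map $\theta\mapsto\theta_{\pi_\theta}$ therefore has Lipschitz constant at most $C/C_0<1$. By Banach's theorem it has exactly one fixed point $\theta^*$; equivalently, $\theta^*$ is the only solution of $h_{\pi_\theta}(\theta)=0$.

Now take $\pi=\pi_\theta$ and $\pi'=\pi_{\theta^*}$ in \eqref{eq:key}, so that $\theta_{\pi'}=\theta^*$. With $\kappa=\mu-LC>0$, we obtain
\begin{align}\label{eq:drift}
(\theta-\theta^*)^\top h_{\pi_\theta}(\theta)\leq-\kappa\lVert\theta-\theta^*\rVert^2\quad\text{for all }\theta\in\mathbb R^d.
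\end{align}

\subsubsection{Convergence with probability one}
Let $V_t=\lVert\theta_t-\theta^*\rVert^2$ and $K=2B^2\tau(1+\lVert\theta^*\rVert)^2$. By \eqref{eq:Hbound} and Lemma \ref{lem:T},
\begin{align*}
\E\big[\lVert H(\theta_t,X_{t+1})\rVert^2\mid\mathcal F_t\big]\leq B^2\tau(1+\lVert\theta_t\rVert)^2\leq K(1+V_t).
\end{align*}
Expanding $V_{t+1}$ by means of \eqref{eq:update}, and using \eqref{eq:drift},
\begin{align*}
\E[V_{t+1}\mid\mathcal F_t]\leq V_t-2\kappa\alpha_{t+1}V_t+K\alpha_{t+1}^2(1+V_t).
\end{align*}
By induction, every $V_t$ is integrable. Since $\alpha_t\to0$, there is a $t_0$ such that $K\alpha_{t+1}\leq\kappa$ for $t\geq t_0$, and for such $t$ the right side is at most $V_t-\kappa\alpha_{t+1}V_t+K\alpha_{t+1}^2$. Hence
\begin{align*}
Z_t=V_t+\kappa\sum_{k<t}\alpha_{k+1}V_k+K\sum_{k\geq t}\alpha_{k+1}^2,\qquad t\geq t_0,
\end{align*}
is a nonnegative supermartingale, and it has a finite limit almost surely. On that event the first sum, being nondecreasing and bounded, converges, while the second sum tends to zero. So $V_t$ converges and $\sum_k\alpha_{k+1}V_k<\infty$. As $\sum_k\alpha_k=\infty$, the limit of $V_t$ must be zero. \qed

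\section{Discussion}\label{sec:Discussion}
The proof is short because signs and sizes are determined on each trajectory before any average is taken. A terminated trajectory contributes the sum of squares \eqref{eq:telescope}, so a lower bound on its probability is enough to give one constant $\mu$ for all $\varepsilon$-soft policies. Lemma \ref{lem:Lipschitz} replaces the matrix perturbation bounds of \cite[Lemmas~4.8--4.10]{Palmborg}, and uses only the moment of $T$ that is needed for the noise in any case. The construction of the equilibrium in \cite[Lemmas~4.1--4.2 and 4.4--4.7]{Palmborg} is replaced by one substitution in \eqref{eq:key}, at the same threshold $C_0$ as the drift requires. That construction gives an equilibrium for every $C$, which is more than the theorem needs. This too can be recovered here from Brouwer's theorem, since $\theta\mapsto\theta_{\pi_\theta}$ is continuous and bounded for every $C$.

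The argument also shows how little the assumptions are used. Assumption \ref{A:proper} is needed only for the uniform policy. Assumptions \ref{A:Phi}(i) and \ref{A:states} serve only to make $G$ positive definite, and convergence holds without them. To see this, let $W$ be the span of the feature vectors that occur on trajectories with $p_\rho(x)>0$; no policy produces any other trajectory. On these trajectories $H(\theta,x)$ lies in $W$ and depends only on the orthogonal projection of $\theta$ onto $W$. So $\theta_t=\theta^\perp+w_t$, where $\theta^\perp\in W^\perp$ is constant and $w_t\in W$ follows \eqref{eq:update} with the behaviour policy $w\mapsto\pi_{\theta^\perp+w}$. Since $G$ is positive definite on $W$, the proof applies with $W$ in place of $\mathbb R^d$, although the limit now depends on $\theta^\perp$. For discounted policy evaluation with dependent features, see Wang \& Zhang \cite{Wang}.

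The limitations noted in \cite{Palmborg} remain. The constant $C_0$ depends on the transition probabilities and may be very small, and we have not tried to optimise it. The theorem does not say how good the limiting policy is. Finally, both \eqref{eq:compare} and \eqref{eq:telescope} use that the weights stay fixed during a trajectory, so the proof does not cover updates after every step.

\end{document}
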